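\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf\Pi}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bR}{\mathbf R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bB}{\mathbf B}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bth}{\bm\theta}
\newcommand{\bS}{\mathbf\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large\bf Detection boundaries for median survival effects\\ in general factorial designs}
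\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for median survival times in factorial designs are usually justified for a few large cells. We determine how small an effect can be detected when the cells may be many and small, each with its own unknown survival and censoring distribution. Consider a balanced complete layout with a fixed number of factors and $N$ subjects, and a hypothesis on main effects or interactions that has $r$ degrees of freedom and leaves $p$ nuisance parameters. Near the medians, let the densities be uniformly positive and H\"older of order $s$, and let the follow-up probabilities be uniformly positive. If each cell has at least $C\log N$ subjects and $N/p$ is at least a fixed positive power of $N$, the minimax boundary for the mean squared effect has the order
\[
\frac{\sqrt r}{N}+\Bigl(\frac{p}{N\log N}\Bigr)^{s+1}.
\]
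It is attained by a randomized test that fits the null model by stochastic approximation with complex multipliers and applies to arbitrary contrast matrices. When the second term is negligible, a sign-flip version has asymptotically exact level. The condition on the cell size is necessary up to a factor $\log\log N$.
\end{abstract}

\section{Introduction}

The appeal of a factorial design is that every subject contributes to every comparison. Main effects and interactions can then be assessed precisely although no single cell is large. For normal means this is classical. A hypothesis with $r$ degrees of freedom can be rejected reliably from $N$ observations once the mean squared effect exceeds a multiple of $\sqrt r/N$, whatever the number of cells, and no test does better (Baraud, 2002).

For time-to-event endpoints, Ditzhaus, Dobler and Pauly (2021) argued that factorial effects should be expressed through median survival times. They built studentized permutation tests for arbitrary contrasts of medians and let both the survival and the censoring distributions differ between cells. Uncensored counterparts are due to Chung and Romano (2013) and Ditzhaus, Fried and Pauly (2021). In this theory the number of cells is fixed and every cell grows. It leaves open whether medians share the advantage that motivates factorial designs: can many small cells replace a few large ones?

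The obstacle is bias. A cell median cannot be estimated without it, and it does not average out over cells. Analysis of variance with many levels (Akritas and Arnold, 2000) does not meet this problem for means. For quantiles it has been studied as an incidental parameter problem. Volgushev, Chao and Cheng (2019) and Galvao, Gu and Volgushev (2020) showed that standard estimators are correctly centred if, up to logarithms, there are fewer groups than observations per group. Recent bias corrections admit considerably more groups (Arellano, Higgins and Weidner, 2026; Chiang and Wu, 2026), and Chiang, Galvao, Wei and Wu (2026) treat two crossed sets of effects. These papers analyse particular estimators of regression coefficients from uncensored data. They do not determine which departures from a factorial hypothesis can be detected.

We answer this question for all hypotheses on main effects and interactions in balanced complete layouts with a fixed number of factors. We assume local smoothness of order $s$, positive densities and sufficient follow-up, at least logarithmic cell sizes, and polynomially many subjects per nuisance parameter. The smallest detectable mean squared effect then has the order
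\begin{equation}\label{eq:main}
\frac{\sqrt r}{N}+\Bigl(\frac{p}{N\log N}\Bigr)^{s+1},
\end{equation}
where $p$ is the dimension of the null model. The price of using medians is thus governed by $N/p$, which can be far larger than the cell size. For example, interactions in a square two-way table can be detected at the normal-theory rate from censored cells of logarithmic size. Main effects can be much harder to detect than interactions.

The main work lies in the upper bound. A high-dimensional null model with crossed effects must be fitted with a bias far below its standard error. We do this by stochastic approximation (Robbins and Monro, 1951), multiplying each observation's contribution by a complex random number whose first moment is one and whose higher moments vanish. Complex noise was used to cancel measurement error by Stefanski (1989), and the moment property is a form of Cauchy's formula, as in Lyness and Moler (1967). What makes the idea work in high dimensions is a matrix estimate, Lemma~\ref{lem:sens}, which keeps every coordinate of the recursion close to the real axis for an arbitrary contrast matrix. Terms of the type $(\text{dimension}/N)^{\text{smoothness}}$ are known from the estimation of smooth functionals (Koltchinskii and Zhilova, 2021). Logarithmic gains, and lower bounds by matching moments, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

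Section~\ref{sec:setup} fixes the model. The test is constructed in Section~\ref{sec:test} and calibrated by sign flips in Section~\ref{sec:flip}. Section~\ref{sec:lower} gives the lower bounds and hence \eqref{eq:main}. Section~\ref{sec:examples} works out some common designs, and Section~\ref{sec:discuss} discusses limitations. The appendix contains all proofs.

\section{Factorial survival set-up}\label{sec:setup}

There are $k$ cells with $n$ subjects each, and $N=kn$. The nonnegative survival and censoring times
\[
T_{ij}\sim S_i,\qquad C_{ij}\sim G_i,\qquad i=1,\dots,k,\quad j=1,\dots,n,
\]
are mutually independent. We observe $X_{ij}=T_{ij}\wedge C_{ij}$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$. The distribution functions $F_i=1-S_i$ are continuous on $\R$, with medians $\bmm=(m_1,\dots,m_k)'$.

Fix $s>0$ and $K\ge8$. If $u$ is the largest integer strictly below $s$, the $C^s$ norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,u$ and the $(s-u)$-H\"older constant of the $u$th derivative. The following is a quantitative form of the usual conditions for median inference.

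\begin{assump}\label{ass:class}
For each cell $i$:
\begin{itemize}
\item[\textnormal{(a)}] On $[m_i-1/K,m_i+1/K]$, the function $F_i$ has a density $f_i\ge1/K$ with $C^s$ norm at most $K$.
\item[\textnormal{(b)}] The censoring survival function satisfies $G_i(m_i+1/K)\ge1/K$.
\end{itemize}
\end{assump}

Let $\mathcal P$ be the class of all such arrays $(S_i,G_i)_{i\le k}$. The $G_i$ may have atoms, and nothing links the distributions of different cells.

Let $\mathbf H\ne\mathbf 0$ be a contrast matrix, so that $\mathbf H\mathbf 1=\mathbf 0$. The hypothesis $\mathbf H\bmm=\mathbf 0$ is equivalent to
\[
\mathcal H_0(\bT):\ \bT\bmm=\mathbf 0,\qquad \bT=\mathbf H'(\mathbf H\mathbf H')^+\mathbf H .
\]
We write $\bP=\mathbf I_k-\bT$ for the projection onto the null model and set
\[
r=\rank\bT,\qquad p=k-r,\qquad \ell=\max_i\bP_{ii},\qquad \Delta^2=|\bT\bmm|^2/k,
\]
where $|\cdot|$ is the Euclidean norm. Thus $\ell$ is the largest leverage in the null model and $\Delta^2$ is the mean squared effect.

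A complete layout with $d$ factors has $k=a_1\cdots a_d$ cells, where all $a_j\ge2$. Let $\mathbf P_a$ be the $a\times a$ centering matrix. For $A\subset\{1,\dots,d\}$, let $\bT_A$ be the Kronecker product whose $j$th factor is $\mathbf P_{a_j}$ for $j\in A$ and $\mathbf I_{a_j}-\mathbf P_{a_j}$ otherwise. These projections are mutually orthogonal and sum to $\mathbf I_k$. We call $\mathcal H_0(\bT)$ a \emph{factorial hypothesis} if
\[
\bT=\sum_{A\in\mathcal A}\bT_A
\]
for a nonempty family $\mathcal A$ of nonempty sets. This covers main effects, interactions of any order, balanced nested effects and all their combinations. For such a hypothesis $\bP$ has constant diagonal, so $\ell/n=p/N$.

Fix $\alpha\in(0,1/2)$. The \emph{detection boundary} $\rho_*$ is the infimum of all $\rho>0$ for which some possibly randomized test $\varphi$ satisfies, throughout $\mathcal P$,
\[
E(\varphi)\le\alpha\ \text{ if }\Delta=0,\qquad E(\varphi)\ge1-\alpha\ \text{ if }\Delta\ge\rho .
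\]

Our conditions on the design involve a fixed $\epsilon\in(0,1]$ and a sufficiently large constant $C_0=C_0(K)\ge1$.

\begin{assump}\label{ass:design}
$n\ge C_0\log N$ and $\ell/n\le N^{-\epsilon}$.
\end{assump}

Positive constants $c,C$ may change from line to line. They, and the meaning of ``$N$ large'', depend only on $s,K,\epsilon,\alpha$ and, in the lower bounds, on $d$.

\section{The multiplier test}\label{sec:test}

The test has three ingredients: uncensored lifetimes, smooth estimating functions, and a nearly unbiased fit of the null model.

\medskip\noindent{\bf Removing the censoring.}
Compute the Kaplan--Meier median $\widehat m_i$ from $\lfloor n/2\rfloor$ subjects of cell $i$. We call this pilot estimate \emph{accurate} if $|\widehat m_i-m_i|\le1/(8K)$ for all $i$. Put $t_i^*=\widehat m_i+1/(2K)$.

Starting from $u=0$, go through the remaining pairs $(X,\delta)$ of the cell as follows.
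\begin{itemize}
\item If $X\le u$, discard the pair.
\item If $u<X\le t_i^*$ and $\delta=0$, replace $u$ by $X$.
\item Otherwise, output $X\wedge t_i^*$ and reset $u$ to $0$.
\end{itemize}
This is a sampling version of Efron's (1967) redistribution to the right.

\begin{lemma}\label{lem:uncensor}
Under Assumption~\ref{ass:class}, the pilot is accurate with probability at least $1-Cke^{-cn}$. Given an accurate pilot and an unlimited supply of pairs, the outputs in cell $i$ are independent copies of $T_{i1}\wedge t_i^*$. With probability at least $1-e^{-cn}$, the first $\lceil n/2\rceil$ pairs yield at least $n/(16K^3)$ outputs. The constants depend only on $K$.
\end{lemma}

\noindent{\bf Estimating functions.}
Let $\chi$ be a smooth even function that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/(4K)]$ and vanishes on $[1/(3K),\infty)$. Define
\begin{align*}
\psi_i(x;T)&=\chi(x-\widehat m_i)\bigl(1\{T\le x\}-\tfrac12-2K(x-\widehat m_i)\bigr),\\
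g_i(x)&=2K(x-\widehat m_i)+E\,\psi_i(x;T),
\end{align*}
where the expectation is over $T\sim S_i$ alone. The function $\psi_i$ depends on $T$ only through $T\wedge t_i^*$, so it can be evaluated at the outputs of Lemma~\ref{lem:uncensor}. For an accurate pilot, $g_i$ agrees with $F_i-\frac12$ near $m_i$. It also satisfies $1/K\le g_i'\le L$ on $\R$ for a constant $L=L(K)\ge1$; see Appendix~\ref{app:smooth}.

Let $\kappa$ be a kernel whose Fourier transform is real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$. For a function $f$ of at most linear growth, put
\[
f^{\Omega}(z)=\int\Omega\,\kappa\bigl(\Omega(z-x)\bigr)f(x)\,\mathrm dx,\qquad z\in\mathbb C .
\]
This function is entire, and linear functions are left unchanged.

\medskip\noindent{\bf Fitting the null model.}
Let $\Theta$ have the density $(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$, and put $\zeta=2e^{\mathrm i\Theta}$. Then $E\zeta=1$ and $E\zeta^q=0$ for all integers $q\ge2$. Every entire function $F$ on $\mathbb C^k$ therefore satisfies
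\begin{equation}\label{eq:cauchy}
E\,F(\bx+\zeta\bv)=F(\bx)+F'(\bx)\bv .
\end{equation}
The higher-order terms, which are the source of the bias, are absent.

The fit is repeated $J$ times, where $2\le J\le\log N$. With $\bar s=s\wedge1$ and a constant $c_1=c_1(K)$ specified in the proof, set
\[
h=\sqrt{\frac{\ell J}{n}},\qquad y=c_1h\sqrt{\log N},\qquad \Omega=\frac{\bar s\epsilon\log N}{32y},\qquad \nu=\frac{n}{64K^3J}.
\]
Let $\eta=1/L$, $\gamma=1-\eta/(4K)$ and $\tau=1+\lceil\log N/\log(1/\gamma)\rceil$. Steps are numbered downwards. Step $t$ uses the frequency $\Omega_t=\Omega/t$ and, on average, $\nu_t=\nu/t^2$ lifetimes per cell.

One \emph{run} starts at $\bZ_\tau=\bP\widehat\bmm$. For $t=\tau,\dots,1$ it computes
\begin{equation}\label{eq:rec}
\widehat g_{ti}=2K(Z_{ti}-\widehat m_i)+\frac1{\nu_t}\sum_{l=1}^{M_{ti}}\zeta_{til}\,\psi_i^{\Omega_t}(Z_{ti};T_{til}),
\qquad \bZ_{t-1}=\bZ_t-\eta\bP\widehat\bg_t .
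\end{equation}
Here the counts $M_{ti}\sim\text{Poisson}(\nu_t)$ and the copies $\zeta_{til}$ of $\zeta$ are generated independently. The $T_{til}$ are unused outputs from cell $i$. The run returns the residual vector $\bR=\bT\re\widehat\bg_1$.

From the $J$ runs we form
\[
U=\frac1{kJ(J-1)}\sum_{j\ne l}\bR_j'\bR_l .
\]
If a pilot median does not exist or a cell runs out of data, the tests below do not reject.

The next result shows that the residuals have parametric variability and very little bias. Put
\[
b=\frac1N+\Bigl(\frac{\ell J}{n\log N}\Bigr)^{(s+1)/2}.
\]

\begin{prop}\label{prop:run}
Suppose Assumptions~\ref{ass:class} and~\ref{ass:design} hold and $N$ is large. Condition on an accurate pilot. With probability at least $1-2/N$, all runs are completed and $\bR_1,\dots,\bR_J$ coincide with i.i.d.\ vectors $\widetilde\bR_1,\dots,\widetilde\bR_J$ in the range of $\bT$. Their mean $\bth$ and covariance matrix $\bS$ satisfy:
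\begin{itemize}
\item[\textnormal{(a)}] $|\bth|/\sqrt k\ge\Delta/(2K)-Cb$, and $|\bth|/\sqrt k\le Cb$ under $\mathcal H_0(\bT)$.
\item[\textnormal{(b)}] $E\bigl(\bv'(\widetilde\bR_1-\bth)\bigr)^4\le C(J/n)^2|\bv|^4$ for all $\bv\in\R^k$.
\item[\textnormal{(c)}] $\tr\bS\ge c(J/n)(r-Ckb^2)$ under $\mathcal H_0(\bT)$.
\end{itemize}
\end{prop}

Two runs already give the upper bound.

\begin{theorem}\label{thm:upper}
Let $\mathbf H$ be any nonzero contrast matrix, suppose Assumption~\ref{ass:design} holds, and let $N$ be large. Take $J=2$ and put
\[
\rho_0^2=\frac{\sqrt r}N+\Bigl(\frac{\ell}{n\log N}\Bigr)^{s+1}.
\]
There are constants $C_1,C_2$ such that the test $\varphi=1\{U>C_1\rho_0^2\}$ satisfies, throughout $\mathcal P$,
\begin{itemize}
\item[\textnormal{(a)}] $E(\varphi)\le\alpha$ under $\mathcal H_0(\bT)$;
\item[\textnormal{(b)}] $E(\varphi)\ge1-\alpha$ whenever $\Delta\ge C_2\rho_0$.
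\end{itemize}
\end{theorem}

\section{The sign-flip test}\label{sec:flip}

The critical value in Theorem~\ref{thm:upper} is conservative. When the bias is negligible, it can be replaced by one computed from the data. Let $U^\sigma$ be the statistic $U$ evaluated at $\sigma_1\bR_1,\dots,\sigma_J\bR_J$, where the $\sigma_j$ are independent uniform signs. Define
\[
\varphi^\sigma=1\bigl\{P(U^\sigma\ge U\mid\bR_1,\dots,\bR_J)\le\alpha\bigr\}.
\]
For high-dimensional means, cross-product statistics were studied by Chen and Qin (2010) and calibrated by sign flips by Wang and Xu (2022).

\begin{theorem}\label{thm:flip}
Consider any sequence of designs and nonzero contrast matrices that satisfies Assumption~\ref{ass:design}, with $N\to\infty$. Let $J\to\infty$ with $J\le\log N$ and
\begin{equation}\label{eq:negl}
\Bigl(\frac{\ell J}{n\log N}\Bigr)^{s+1}=o\Bigl(\frac{\sqrt r}N\Bigr).
\end{equation}
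Then, along every sequence of distributions in $\mathcal P$,
\begin{itemize}
\item[\textnormal{(a)}] $E(\varphi^\sigma)\to\alpha$ under $\mathcal H_0(\bT)$;
\item[\textnormal{(b)}] $E(\varphi^\sigma)\to1$ if $N\Delta^2/\sqrt r\to\infty$.
\end{itemize}
\end{theorem}

A suitable sequence $J$ exists whenever the second term of $\rho_0^2$ is of smaller order than the first. The degrees of freedom $r$ may be bounded or unbounded.

\section{The detection boundary}\label{sec:lower}

For factorial hypotheses, neither term in Theorem~\ref{thm:upper} can be improved. Very small cells face an additional obstruction, which comes from censoring.

\begin{theorem}\label{thm:lower}
Let $\mathcal H_0(\bT)$ be a factorial hypothesis in a layout with $d$ factors.
\begin{itemize}
\item[\textnormal{(a)}] If $p\le N^{1-\epsilon}$ and $N$ is large, then
\[
\rho_*^2\ge c\Bigl\{\frac{\sqrt r}N+\Bigl(\frac p{N\log N}\Bigr)^{s+1}\Bigr\}.
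\]
This remains true if the data are known to be uncensored.
\item[\textnormal{(b)}] For all $n\ge1$ and all numbers of levels, $\rho_*\ge c\,(16(n+1))^{-(n+1)}$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) together give the main result.

\begin{cor}\label{cor:main}
For every factorial hypothesis with $n\ge C_0\log N$, $p\le N^{1-\epsilon}$ and $N$ large,
\[
\rho_*^2\asymp\frac{\sqrt r}N+\Bigl(\frac p{N\log N}\Bigr)^{s+1},
\]
with constants depending only on $s,K,\epsilon,\alpha$ and $d$. In this range, the normal-theory order $\sqrt r/N$ is attainable if and only if $p=O\bigl((\sqrt r\,N^s)^{1/(s+1)}\log N\bigr)$.
\end{cor}

The order in Corollary~\ref{cor:main} is polynomially small in $N$. By Theorem~\ref{thm:lower}(b), it cannot hold for $n\le c\log N/\log\log N$. With bounded cell sizes, not even the equality of all medians can be tested uniformly consistently against small fixed effects.

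\section{Illustrative designs}\label{sec:examples}

Assumption~\ref{ass:design} is understood in each example.

\medskip\noindent{\bf One-way layout.}
For the equality of $k$ medians we have $p=1$ and $\rho_*^2\asymp1/(n\sqrt k)$, as for normal means.

\medskip\noindent{\bf Two-way layout.}
In an $a_1\times a_2$ table,
\begin{align*}
\text{no main effect of the first factor:}\quad&\rho_*^2\asymp\frac1{n\sqrt{a_1}\,a_2}+(n\log N)^{-(s+1)},\\
\text{no interaction:}\quad&\rho_*^2\asymp\frac1{n\sqrt{a_1a_2}}+\bigl((a_1\wedge a_2)\,n\log N\bigr)^{-(s+1)}.
\end{align*}
For $a_1\le a_2$, interactions are detectable at the normal-theory rate exactly when
\[
a_2=O\bigl(a_1^{2s+1}n^{2s}(\log N)^{2s+2}\bigr).
\]
This always holds in a square table. If such a table has $a\gg n^s(\log N)^{s+1}$ levels per factor, its main effects are harder to detect than its interactions, which reverses the order for normal means. The reason is that the hypothesis of no main effect leaves almost every cell median free.

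\medskip\noindent{\bf Higher-way layouts.}
Let all $d$ factors have $a\to\infty$ levels, and let $n$ be at most a fixed power of $\log N$. For the interaction of all factors,
\[
\rho_*^2\asymp\frac1{n\,a^{d/2}}+(an\log N)^{-(s+1)}.
\]
The normal-theory rate is attainable if and only if $d\le2s+2$. With Lipschitz densities it is available for up to four factors and is lost for five.

\section{Summary and discussion}\label{sec:discuss}

Many small cells can replace a few large ones in the analysis of median survival times. Corollary~\ref{cor:main} says to what extent: in its range, the cost depends on the number of subjects per nuisance parameter, and cell-specific censoring affects only the constants. Since $\rho_*$ is monotone in the cell sizes, the same order holds when these differ by bounded factors.

The results concern rates. Our tests are randomized, are tuned with $K$, $\bar s$ and $\epsilon$, and give up a constant share of the information. They are not finitely exact under exchangeability, and we have not studied them numerically. For a few cells of moderate size, they are not meant to replace the permutation test of Ditzhaus, Dobler and Pauly (2021).

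Three questions remain open. The first is the exact boundary when $N/p$ grows more slowly than every power of $N$. The second is the factor $\log\log N$ in the cell size. The third is whether Theorem~\ref{thm:upper} is sharp for all contrast matrices with constant leverage; our lower bound uses the product structure of factorial hypotheses.

\appendix

\section{Proof of Lemma~\ref{lem:uncensor}}

Theorem~1 of Bitouz\'e, Laurent and Massart (1999) states that a Kaplan--Meier estimator based on $n_0$ observations satisfies
\[
P\Bigl(\sqrt{n_0}\,\sup_tG_i(t)|\widehat S_i(t)-S_i(t)|>x\Bigr)\le2.5\,e^{-2x^2+Cx},\qquad x>0,
\]
with an absolute constant $C$. At the points $m_i\pm1/(8K)$ we have $G_i\ge1/K$ and $|S_i-\frac12|\ge1/(8K^2)$. The first claim follows by a union bound.

Fix an accurate pilot. Then $t_i^*\le m_i+3/(4K)$, so $S_i(t_i^*)\ge1/(4K^2)$ and $P(X>t_i^*)\ge1/(4K^3)$. Every pair with $X>t_i^*$ produces an output. This gives the last claim by the Chernoff bound, and it shows that each output is reached almost surely.

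For $0\le u\le t_i^*$, let $\mathcal L_u$ be the law of $T\wedge t_i^*$ given $T>u$. In state $u$, the next pair that is not discarded has an underlying value $T\wedge t_i^*$ with law $\mathcal L_u$, because $T$ and $C$ are independent. Either this value is output, or the pair is censored at some $u'\le t_i^*$. In the second case the conditional law of the value is $\mathcal L_{u'}$, and $u'$ is the new state. Hence $\mathcal L_u$ and the output law from state $u$ obey the same one-step recursion. Iterating it and using almost sure termination shows that they are equal. The procedure restarts at $u=0$ with fresh pairs, so the outputs are independent with law $\mathcal L_0$.\qed

\section{Proof of Proposition~\ref{prop:run}}

We condition on an accurate pilot throughout. The number of outputs required from one cell is Poisson with mean at most $2J\nu=n/(32K^3)$. By Lemma~\ref{lem:uncensor} and the Chernoff bound, some cell runs out of data with probability at most $2ke^{-cn}$. This is at most $1/N$ if $C_0$ is large. We may therefore assume an unlimited supply, so that the runs are i.i.d. It suffices to construct, for one run, a vector $\widetilde\bR$ with (a)--(c) and $P(\widetilde\bR\ne\bR)\le N^{-2}$.

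Put $y_t=ty$. For large $N$ and $1\le t\le\tau$,
\begin{equation}\label{eq:sizes}
h\le N^{-\epsilon/4},\qquad e^{\Omega_ty_t}=N^{\bar s\epsilon/32}\le h^{-\bar s/8},\qquad \Omega_t^{-1}\le Ch\sqrt{\log N}.
\end{equation}
In particular, any positive power of $h$ times any power of $\log N$ tends to zero.

\subsection{The smoothed estimating functions}\label{app:smooth}

With $\chi$ and $\chi'$ evaluated at $x-\widehat m_i$,
\[
g_i'(x)=2K(1-\chi)+\chi f_i(x)+\chi'\cdot\bigl(F_i(x)-\tfrac12-2K(x-\widehat m_i)\bigr).
\]
Where $\chi'\ne0$, we have $|F_i(x)-\frac12|\le K|x-m_i|\le\frac32K|x-\widehat m_i|$. There both factors of the last term have the sign opposite to $x-\widehat m_i$, so the term is nonnegative. Consequently
\[
g_i(m_i)=0,\qquad 1/K\le g_i'\le L,\qquad \|g_i'\|_{C^s(\R)}\le C .
\]
Write $g_{ti}=g_i^{\Omega_t}$. Then $g_{ti}(z)=2K(z-\widehat m_i)+E\,\psi_i^{\Omega_t}(z;T)$.

\begin{lemma}\label{lem:smooth}
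For real $x$ we have $|g_{ti}(x)-g_i(x)|\le C\Omega_t^{-(s+1)}$. If $N$ is large, $|\im z|\le y_t$ and $x=\re z$, then
\[
|g_{ti}'(z)-g_i'(x)|\le\frac1{2K},\qquad
|\psi_i^{\Omega_t}(z;T)|\le Ch^{-1/8},\qquad
\|\psi_i^{\Omega_t}(z;T)-\psi_i(x;T)\|_{L^4}\le\frac14 .
\]
\end{lemma}

\begin{proof}
The first bound follows from Taylor's formula, because all moments of $\kappa$ of positive order vanish.

By the Paley--Wiener theorem, $|\kappa(w)|\le Ce^{|\im w|}(1+|w|)^{-3}$. By Cauchy's theorem, $\kappa$ integrates to $1$ along every horizontal line. Thus any $f$ with $|f(u)-f(x)|\le C|u-x|^\beta$, where $0<\beta\le1$, satisfies
\[
|f^{\Omega_t}(z)-f(x)|\le Ce^{\Omega_ty_t}\Omega_t^{-\beta}.
\]
By Minkowski's inequality the same holds for $L^4$-valued $f$.

Apply this to $g_i'$ with $\beta=\bar s$ and to $\psi_i(\cdot\,;T)$ with $\beta=1/4$. The latter is permitted because $\chi$ is smooth and $f_i\le K$ on the support of $\psi_i$. Both bounds tend to zero by \eqref{eq:sizes}. The remaining bound follows from $|\psi_i|\le2$ and \eqref{eq:sizes}.
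\end{proof}

In particular, $\|\psi_i^{\Omega_t}(z;T)\|_{L^4}\le3$ on this strip.

\subsection{The recursion without noise}

Let $\bg$ and $\bg_t$ act coordinatewise, and put $\Phi_t(\bz)=\bz-\eta\bP\bg_t(\bz)$. Define real vectors by
\[
\bz_\tau=\bP\widehat\bmm,\qquad \bz_{t-1}=\Phi_t(\bz_t),\qquad \bth=\bT\bg_1(\bz_1).
\]
We verify (a) for this $\bth$ and show later that it is the mean of $\widetilde\bR$.

On the real range of $\bP$, increments of the map $\bz\mapsto\bz-\eta\bP\bg(\bz)$ have the form $\bP(\mathbf I-\eta\mathbf D)(\bz-\widetilde\bz)$, where $\mathbf D$ is diagonal with entries in $[1/K,L]$. The map is therefore a contraction with factor at most $\gamma$. Its fixed point $\bm\mu$ satisfies $\bT\bg(\bm\mu)=\bg(\bm\mu)$. Under $\mathcal H_0(\bT)$ we have $\bm\mu=\bmm$. In general, $\bg(\bmm)=\mathbf 0$ gives
\[
K|\bg(\bm\mu)|\ge|\bm\mu-\bmm|\ge\sqrt k\,\Delta,\qquad
|\bz_\tau-\bm\mu|\le|\widehat\bmm-\bm\mu|\le\sqrt k+K|\bg(\bm\mu)| .
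\]

By Lemma~\ref{lem:smooth},
\[
|\bz_{t-1}-\bm\mu|\le\gamma|\bz_t-\bm\mu|+C\sqrt k\,(t/\Omega)^{s+1}.
\]
Since $\gamma^{\tau-1}\le1/N$, $\sum_t\gamma^tt^{s+1}<\infty$ and $\Omega^{-(s+1)}\le Cb$, we obtain
\begin{equation}\label{eq:det}
|\bz_1-\bm\mu|+|\bth-\bg(\bm\mu)|\le C\sqrt k\,b+C|\bg(\bm\mu)|/N .
\end{equation}
Both statements in (a) follow for large $N$.

\subsection{The influence of a single observation}

An observation in cell $i$ moves the iterate in the direction $\bP\be_i$, where $\be_i$ is the $i$th unit vector. The next lemma controls the later effects of all $k$ possible moves simultaneously. We write $\|\cdot\|$ for the spectral norm.

\begin{lemma}\label{lem:sens}
Let $N$ be large, let $1\le t\le\tau$, and let $\bx_t\in\mathbb C^k$ satisfy $\bP\bx_t=\bx_t$. Put $\bx_{q-1}=\Phi_q(\bx_q)$, and suppose that $|\im x_{qj}|\le y_q/2$ for all $j$ and $1\le q\le t$.

Let $w_1,\dots,w_k$ be nonzero complex numbers with $\ell|w_i|\le y/(16KL)$, and let $(\bx_q^{(i)})_{q\le t}$ be the trajectory started at $\bx_t+w_i\bP\be_i$. For $1\le q\le t$, let $\bB_q$ have the columns $(\bx_q^{(i)}-\bx_q)/w_i$. Let $\bB_0$ have the columns $(\bg_1(\bx_1^{(i)})-\bg_1(\bx_1))/w_i$. Then, for $1\le q\le t$,
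\[
\bB_q=\bP\bB_q,\qquad \|\bB_q\|\le\gamma^{t-q},\qquad \max_{i,j}|(\bB_q)_{ji}|\le\ell,
\]
and $\|\bB_0\|\le3L\gamma^{t-1}$.
\end{lemma}

\begin{proof}
All trajectories stay in the range of $\bP$, which gives $\bB_q=\bP\bB_q$. We show by downward induction that $\|\bB_q\|\le\gamma^{t-q}$ and that all columns have norm at most $\sqrt\ell$. This is true for $\bB_t=\bP$.

Suppose it holds for $\bB=\bB_q$. Since $\be_j'\bB=(\bP\be_j)'\bB$ and $|\bP\be_j|\le\sqrt\ell$, the rows of $\bB$ have norm at most $\sqrt\ell\,\|\bB\|$, and its entries are at most $\ell$ in modulus. Hence $|x^{(i)}_{qj}-x_{qj}|\le\ell|w_i|\le y_q/4$.

Lemma~\ref{lem:smooth} and Cauchy's estimate give $|g_{qj}''|\le8L/y$ on the strip $|\im z|\le3y_q/4$. By Taylor's formula, the matrix with columns $(\bg_q(\bx_q^{(i)})-\bg_q(\bx_q))/w_i$ therefore equals $\mathbf D\bB+\mathbf W$, where
\[
\mathbf D=\operatorname{diag}\bigl(g_{qj}'(x_{qj})\bigr),\qquad
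|W_{ji}|\le\frac{4L}{y}|w_i||B_{ji}|^2\le\frac{|B_{ji}|^2}{4K\ell}.
\]
The absolute row sums of $\mathbf W$ are at most $\|\bB\|^2/(4K)$, and its absolute column sums are at most $1/(4K)$. The Schur test bounds the spectral norm by the geometric mean of these two numbers, so
\[
\|\mathbf W\|\le\|\bB\|/(4K).
\]
From $|B_{ji}|\le\ell$ we also get $|\mathbf W\be_i|\le|\bB\be_i|/(4K)$.

For $q\ge2$,
\[
\bB_{q-1}=\bP(\mathbf I-\eta\mathbf D)\bB-\eta\bP\mathbf W,
\]
and $\|\mathbf I-\eta\mathbf D\|\le1-\eta/(2K)$ by Lemma~\ref{lem:smooth}. The spectral norm and each column norm are thus multiplied by at most $1-\eta/(2K)+\eta/(4K)=\gamma$. This completes the induction. For $q=1$ we have $\bB_0=\mathbf D\bB+\mathbf W$ with $\|\mathbf D\|\le2L$, which gives the last bound.
\end{proof}

The $i$th column of $\bB_q$ depends on $w_i$ alone; call it $\mathbf b_{qi}(w_i)$. The $w_i$ can therefore be chosen separately in each column. For $\bv\in\R^k$ this yields
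\begin{equation}\label{eq:sens}
\sum_{i=1}^k\sup_w|\bv'\mathbf b_{qi}(w)|^2\le
\begin{cases}\gamma^{2(t-q)}|\bP\bv|^2,&1\le q\le t,\\ 9L^2\gamma^{2(t-1)}|\bv|^2,&q=0,\end{cases}
\end{equation}
where the suprema are over $0<\ell|w|\le y/(16KL)$.

\subsection{The martingale argument}

Realize $M_{ti}$ as the number of points in $[0,1]$ of a Poisson process of rate $\nu_t$ with independent marks $(\zeta,T)$. For $u\in[0,1]$, let $\bm\xi_t(u)$ have the coordinates
\[
\xi_{ti}(u)=\frac1{\nu_t}\sum_{\text{points in }[0,u]}\zeta\,\psi_i^{\Omega_t}(Z_{ti};T)-u\,\overline\psi_{ti},
\qquad \overline\psi_{ti}=\int\psi_i^{\Omega_t}(Z_{ti};x)\,\mathrm dF_i(x).
\]
Then $\widehat\bg_t=\bg_t(\bZ_t)+\bm\xi_t(1)$. Hence the path
\[
\bx(u)=\Phi_t(\bZ_t)-\eta\bP\bm\xi_t(u)
\]
leads from $\Phi_t(\bZ_t)$ to $\bZ_{t-1}$.

Join the unit intervals of the steps $\tau,\dots,2$ to one time axis, with its natural filtration. For $1\le q\le\tau$, let $\bY_q$ be the value that $\bZ_q$ would take if no further noise arrived. That is, at time $u$ of step $t$,
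\[
\bY_q=\Phi_{q+1}\circ\dots\circ\Phi_{t-1}(\bx(u))\quad(q<t),\qquad \bY_q=\bZ_q\quad(q\ge t),
\]
where an empty composition is the identity. These definitions agree at the boundaries between steps. The process $\bY_q$ starts at $\bz_q$ and ends at $\bZ_q$. Finally, put $\bY_0=\bg_1(\bY_1)$.

\medskip\noindent{\bf The drift vanishes.}
Within step $t$, each coordinate of these processes is an entire function $F$ of $\bx(u)$. A point in cell $i$ moves $\bx$ by $w\bP\be_i$, where
\[
w=-\eta\,\zeta\,\psi_i^{\Omega_t}(Z_{ti};T)/\nu_t .
\]
Take expectations over the mark. By \eqref{eq:cauchy}, the jumps of $F(\bx(u))$ have the compensator rate
\[
\sum_i\nu_tE\bigl[F(\bx+w\bP\be_i)-F(\bx)\bigr]=-\eta\sum_i\overline\psi_{ti}\,F'(\bx)\bP\be_i .
\]
This is exactly minus the derivative of $F(\bx(u))$ between jumps. Thus each $\bY_q$, for $0\le q\le\tau$, is its starting value plus the compensated sum of its jumps.

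\medskip\noindent{\bf The jumps are small.}
Let $\vartheta$ be the first time at which $|Y_{qj}-z_{qj}|\ge y_q/2$ for some $j$ and some $1\le q\le\tau$. Put $\vartheta=\infty$ if there is no such time. From now on all processes are stopped at $\vartheta$.

The $\bz_q$ are real. Up to and including time $\vartheta$, the left limits therefore satisfy $|\im Y_{qj}|\le y_q/2$. During step $t$ this applies in particular to $\bY_t=\bZ_t$. Lemma~\ref{lem:smooth} then gives, for large $N$,
\[
\ell|w|\le Ch^{15/8}\tau^2\le h^{3/2}\le\frac{y}{16KL},\qquad
\nu_tE|w|^\beta\le6^\beta\nu_t^{1-\beta}\quad(\beta=2,4).
\]
Hence Lemma~\ref{lem:sens}, with $t-1$ in place of $t$, applies to the left limits of $\bY_{t-1},\dots,\bY_1$. For $q<t$ the jump of $\bY_q$ is $w\,\mathbf b_{qi}(w)$. The jumps are bounded and arrive at a finite rate, so the stopped processes are square integrable martingales.

\medskip\noindent{\bf Stopping is unlikely.}
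Let $q\ge1$. The real and imaginary parts of $Y_{qj}$ have jumps of size at most $h^{3/2}$. By \eqref{eq:sens} with $\bv=\be_j$, their predictable variations are at most
\[
\sum_{t>q}\frac{36t^2}{\nu}\,\gamma^{2(t-1-q)}\ell\le C_Kq^2h^2,
\]
where $C_K$ depends only on $K$, and in particular not on $c_1$.

We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma~2.1). A real martingale $M$ started at $0$, with jumps bounded by $a$ and predictable variation at most $v$, satisfies
\[
P(\sup|M|\ge x)\le2\exp\{-x^2/(2(v+ax))\}.
\]
Take $x=y_q/4$, and note that $h^{3/2}x\le q^2h^2$ for large $N$. A union bound gives
\[
P(\vartheta<\infty)\le4k\tau\exp\Bigl(-\frac{c_1^2\log N}{32(C_K+1)}\Bigr)\le N^{-2}
\]
for the choice $c_1^2=128(C_K+1)$.

\medskip\noindent{\bf Conclusion.}
Let $\bY_0^*$ be the final value of the stopped process $\bY_0$, and define
\[
\widetilde\bR=\bT\re\bigl(\bY_0^*+1\{\vartheta=\infty\}\,\bm\xi_1(1)\bigr).
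\]
On $\{\vartheta=\infty\}$ this equals $\bR$. By the martingale property, $E\widetilde\bR=\bT\bg_1(\bz_1)=\bth$.

For (b) we use Kunita's inequality (Applebaum, 2009, Theorem~4.4.23). A compensated Poisson integral $M$ satisfies
\[
EM^4\le C\Bigl(E\langle M\rangle^2+E\sum|\text{jumps of }M|^4\Bigr).
\]
Let $|\bv|=1$ and $M=\bv'(\widetilde\bR-\bth)$. For $\beta=2,4$, step $t\ge2$ adds at most $C\nu_t^{1-\beta}\gamma^{\beta t}$ to the compensator of the sum of the $\beta$th powers of the jumps. This follows from \eqref{eq:sens} with $q=0$ and the vector $\bT\bv$. Step $1$ adds at most $C\nu^{1-\beta}$ by Lemma~\ref{lem:smooth}. Therefore
\[
EM^4\le C(\nu^{-2}+\nu^{-3})\le C(J/n)^2,
\]
because $J\le n$.

For (c), assume $\mathcal H_0(\bT)$. Call cell $i$ regular if $|z_{1i}-m_i|\le1/(16K)$. By \eqref{eq:det}, at most $Ckb^2$ cells are not regular. For a regular cell, on $\{\vartheta=\infty\}$ and for large $N$, the point $x=\re Z_{1i}$ lies within $1/(8K)$ of $m_i$. Then $\chi(x-\widehat m_i)=1$ and $|F_i(x)-\frac12|\le\frac18$, so $\psi_i(x;T)$ has variance at least $15/64$. Lemma~\ref{lem:smooth} gives $E|\psi_i^{\Omega}(Z_{1i};T)|^2\ge c$, with the expectation over $T$.

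Given the earlier steps, the variables $\re\xi_{1i}(1)$ are independent. Since $E\zeta^2=0$ and $|\zeta|=2$, their variances are $2E|\psi_i^\Omega(Z_{1i};T)|^2/\nu$. Using $\sum_i\bT_{ii}=r$ and $\bT_{ii}\le1$, we conclude that
\[
\tr\bS\ge P(\vartheta=\infty)\,\frac c\nu\sum_{i\text{ regular}}\bT_{ii}\ge c\,\frac Jn\,(r-Ckb^2).
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:upper}}

If $C_0$ is large, the pilot is accurate with probability at least $1-1/N$. At a total cost of $3/N$ in probability, we may condition on an accurate pilot and compute $U$ from the $\widetilde\bR_j$.

Proposition~\ref{prop:run}(b) gives $\|\bS\|\le CJ/n$, and $\bS$ has rank at most $r$. For every admissible $J$, we therefore have $EU=|\bth|^2/k$ and
\begin{equation}\label{eq:var}
\operatorname{Var}U=\frac{2\tr\bS^2}{k^2J(J-1)}+\frac{4\bth'\bS\bth}{k^2J}\le C\Bigl(\frac r{N^2}+\frac{EU}N\Bigr).
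\end{equation}
Now let $J=2$. Then $b\le C\rho_0$ and $\operatorname{Var}U\le C(\rho_0^4+\rho_0^2EU)$.

Under $\mathcal H_0(\bT)$, Proposition~\ref{prop:run}(a) gives $EU\le C\rho_0^2$. By Chebyshev's inequality, $P(U>C_1\rho_0^2)\le\alpha/2$ for a large $C_1$.

If $\Delta\ge C_2\rho_0$ and $C_2$ is large, then $EU\ge C_2^2\rho_0^2/(16K^2)$. Chebyshev's inequality now gives $P(U\le C_1\rho_0^2)\le\alpha/2$ for $C_2$ large enough. Since $3/N\le\alpha/2$ for large $N$, both claims follow.\qed

\section{Proof of Theorem~\ref{thm:flip}}

As before, it suffices to consider the $\widetilde\bR_j$ along an arbitrary sequence of accurate pilots. Condition \eqref{eq:negl} implies $b^2=o(\sqrt r/N)$.

\medskip\noindent{\bf Part (a).}
Here $kb^2=o(r)$, so Proposition~\ref{prop:run}(c) gives $\tr\bS^2\ge(\tr\bS)^2/r\ge cr(J/n)^2$. Put
\[
\mathbf V_j=\frac{\widetilde\bR_j-\bth}{(\tr\bS^2)^{1/4}},\qquad
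\bth_0=\frac{\bth}{(\tr\bS^2)^{1/4}},\qquad
Q^\sigma=\frac1J\sum_{j\ne l}\sigma_j\sigma_l\mathbf V_j'\mathbf V_l,
\]
and let $Q$ be $Q^\sigma$ with all signs positive. By Proposition~\ref{prop:run},
\[
E(\bv'\mathbf V_j)^4\le C|\bv|^4/r,\qquad J|\bth_0|^2\le CNb^2/\sqrt r\to0 .
\]
Replacing $\mathbf V_j$ by $\mathbf V_j+\bth_0$ changes $Q$ and $Q^\sigma$ by at most $J|\bth_0|^2+C\sqrt J|\bth_0|\to0$ in $L^2$. Thus $Q$ and $Q^\sigma$ equal a common positive multiple of $U$ and $U^\sigma$ up to $o_P(1)$.

Let $\widetilde\sigma$ be an independent copy of $\sigma$. We apply Lindeberg's method to $(Q,Q^\sigma,Q^{\widetilde\sigma})$. Replace the triples $(\mathbf V_j,\sigma_j\mathbf V_j,\widetilde\sigma_j\mathbf V_j)$, one at a time, by triples of independent centred normal vectors with the covariance of $\mathbf V_j$. This preserves all first and second moments of the triples.

At each stage, each of the three statistics depends on its $j$th vector $\mathbf V$ only through a term $(2/J)\mathbf V'\mathbf A$. Here $\mathbf A$ is a sum of $J-1$ independent centred vectors and is independent of the $j$th triple. All these vectors lie in an $r$-dimensional space and obey the above fourth moment bound. Hence $E|\mathbf A|^4\le CrJ^2$ and $E(\mathbf V'\mathbf A)^4\le CJ^2$. The term therefore has third absolute moment $O(J^{-3/2})$. For a test function with three bounded derivatives, the $J$ replacements change the expectation by $O(J^{-1/2})$ in total.

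After the replacements, the three statistics are i.i.d. Up to a centred term of variance $2/J$, each has the law of $\sum_u\lambda_u(\chi^2_{1,u}-1)$. Here the $\chi^2_{1,u}$ are independent chi-squared variables with one degree of freedom, $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_u\lambda_u^2=1$.

Every subsequence has a further subsequence along which each $\lambda_u$ converges to some $\lambda_u^*$. The limit law is then that of $\sum_u\lambda_u^*(\chi^2_{1,u}-1)$ plus an independent centred normal variable of variance $2(1-\sum_u\lambda_u^{*2})$. Its distribution function $\Psi$ is continuous.

Along this subsequence, $P(Q^\sigma\le x\mid\mathbf V_1,\dots,\mathbf V_J)$ has mean tending to $\Psi(x)$ and second moment tending to $\Psi(x)^2$; this is the argument of Hoeffding (1952). It therefore converges to $\Psi(x)$ in probability, and uniformly in $x$ because $\Psi$ is continuous. The sign-flip $p$-value equals $1-\Psi(Q)+o_P(1)$, which is asymptotically uniform. This proves (a).

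\medskip\noindent{\bf Part (b).}
Proposition~\ref{prop:run}(a) gives $N\,EU/\sqrt r\to\infty$. By \eqref{eq:var}, $U/EU\to1$ in probability. On the other hand,
\[
E(U^\sigma)^2=\frac{2(|\bth|^4+2\bth'\bS\bth+\tr\bS^2)}{k^2J(J-1)}
\le C\Bigl(\frac{(EU)^2}{J^2}+\frac{EU}{N}+\frac r{N^2}\Bigr)=o\bigl((EU)^2\bigr).
\]
Hence the $p$-value tends to $0$ in probability.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following standard fact. Suppose one prior on $\mathcal P$ is supported on $\{\Delta=0\}$ and another on $\{\Delta\ge\rho\}$. If the resulting laws of the data are less than $1-2\alpha$ apart in total variation, then $\rho_*\ge\rho$.

For $A\subset\{1,\dots,d\}$, an \emph{$A$-block} is a Kronecker product of $d$ vectors. Its $j$th factor is $\be_{2u-1}-\be_{2u}$ for some $1\le u\le\lfloor a_j/2\rfloor$ if $j\in A$, and is $\mathbf 1$ otherwise. The $A$-blocks lie in the range of $\bT_A$, have entries in $\{0,\pm1\}$, and have disjoint supports of equal size. Their number is
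\[
\prod_{j\in A}\lfloor a_j/2\rfloor\ge2^{-d}\rank\bT_A .
\]
For every $A$, the supports cover the \emph{core}, which consists of the cells whose $j$th level is at most $2\lfloor a_j/2\rfloor$ for all $j$. The core has at least $(2/3)^dk$ cells.

Choose $A_0\in\mathcal A$ with $\rank\bT_{A_0}\ge2^{-d}r$, and $A_1\notin\mathcal A$ with $\rank\bT_{A_1}\ge2^{-d}p$. Let $\bm\omega$ be the sum of all $A_0$-blocks. Then $\bT\bm\omega=\bm\omega$ and $|\bm\omega|\le\sqrt k$, so
\begin{equation}\label{eq:dir}
\Delta\ge|\bm\omega'\bmm|/k .
\end{equation}

\subsection{Proof of part (a)}

All lifetimes in this part lie in $[0,1]$ and are uncensored. Put
\[
\phi(t)=4\bigl(1\{t>3/4\}-1\{t<1/4\}\bigr),\qquad 0\le t\le1 .
\]
Then $\int\phi=0$ and $\int\phi^2=8$.

\medskip\noindent{\bf The first term.}
For $|x|\le1/16$, the density $1+x\phi$ satisfies Assumption~\ref{ass:class} and has median $\frac12+x$. Under the null hypothesis take $x=0$ in every cell.

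Under the alternative, let the vector of cell parameters be $x_0\sum_{\bv}\sigma_{\bv}\bv$. The sum runs over the $q\ge4^{-d}r$ different $A_0$-blocks, and the signs $\sigma_{\bv}$ are independent and uniform. Then $\Delta^2\ge(2/3)^dx_0^2$. Each block has at most $N/q$ observations, so the likelihood ratio has second moment at most
\[
\cosh(8x_0^2N/q)^q\le\exp(32x_0^4N^2/q).
\]
Taking $x_0^2=c\sqrt q/N$ with a small $c$ proves $\rho_*^2\ge c\sqrt r/N$.

\medskip\noindent{\bf The second term.}
Each $A_1$-block has at most $n_*=4^dN/p\ge N^\epsilon$ observations. Let $M$ be the smallest even integer with $M\ge2\log_2N$, and put $h_0=(8en_*M)^{-1/2}$. For large $N$ we have $Mh_0\le1/8$, and we can choose $h_*\in[h_0/2,h_0]$ such that $1/(8h_*)$ is an integer. Define
\[
w(t)=\sin^2\Bigl(\frac{\pi(t-1/2)}{2h_*}\Bigr)\quad\text{for }t\in[1/4,3/4],\qquad w(t)=0\quad\text{otherwise}.
\]
This function is continuous. Let $\lambda=ch_*^{s+1}$, with $c$ so small that $\lambda\le h_*/2$ and that $\lambda w'$ has $C^s$ norm at most $1/2$ on $[1/4,3/4]$.

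For $|x|\le Mh_*/2$, give cell $i$ the density
\[
f_{i,x}=1+x\phi-\lambda\omega_iw' .
\]
On $[1/4,3/4]$ its distribution function is $t-x-\lambda\omega_iw(t)$. The median therefore solves
\[
m_i=\tfrac12+x+\lambda\omega_iw(m_i).
\]
In particular $|m_i-\frac12|<1/8$, and Assumption~\ref{ass:class} holds. If $x/h_*$ is an even integer, then $m_i=\frac12+x$. If it is an odd integer, then $|m_i-\frac12-x|\le h_*/2$ forces $w(m_i)\ge\frac12$.

Independently for each $A_1$-block $\bv$, draw an integer $j$ with $|j|\le M/2$ and probabilities
\[
2^{1-M}\binom M{j+M/2}.
\]
Use only even $j$ for the first prior and only odd $j$ for the second. A cell $i$ in the support of $\bv$ receives $x=v_ijh_*$. Cells outside all blocks receive $x=0$.

Under the first prior, $\bmm$ is a linear combination of $\mathbf 1$ and the $A_1$-blocks, so $\Delta=0$. Under the second prior, $\bm\omega'\bmm\ge(\lambda/2)(2/3)^dk$. By \eqref{eq:dir},
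\[
\Delta\ge c\lambda\ge c\Bigl(\frac p{N\log N}\Bigr)^{(s+1)/2}.
\]

It remains to compare the laws of the data. Relative to $x=0$, the likelihood of one block is
\[
\prod\bigl(1+jh_*v_i\phi(T)\bigr)=\sum_u(jh_*)^u\,\mathcal E_u .
\]
The product runs over the observations of the block, and $\mathcal E_u$ is the $u$th elementary symmetric polynomial in the variables $v_i\phi(T)$. Under $x=0$ these variables are independent with mean $0$ and variance $8$. Hence the $\mathcal E_u$ are orthogonal, and $E\mathcal E_u^2\le(8en_*/u)^u$ for $u\ge1$.

An $M$th difference annihilates polynomials of degree below $M$. The two laws of $j$ therefore have equal moments of all orders below $M$. The squared $L^2$ distance between the two mixed likelihoods is thus at most
\[
4\sum_{u\ge M}\Bigl(\frac{Mh_*}2\Bigr)^{2u}\Bigl(\frac{8en_*}u\Bigr)^u\le4\sum_{u\ge M}(2en_*Mh_*^2)^u\le6\cdot4^{-M}.
\]
The total variation distance is at most $2N^{-2}$ for one block, and at most $2/N$ for all blocks together. This proves part (a).\qed

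\subsection{Proof of part (b)}

We construct two mixtures for a single cell that give the same law of its $n$ observations but have different, nonrandom medians.

Put $q=n+1$, $\lambda=1/(8q)$ and $t_j=j/(4q)$. For $\bx\in[-\lambda,\lambda]^q$, let $S$ be linear between the knots $t_0,\dots,t_q,1$, with $S(0)=1$, $S(1)=0$ and
\[
\frac{S(t_j)}{S(t_{j-1})}=1-\frac{\lambda}{1+x_j},\qquad j=1,\dots,q .
\]
Let the censoring time take values in $\{t_0,\dots,t_q,2\}$. With $x_{q+1}=0$, define its survival function by
\[
G(t_{j-1})S(t_{j-1})=(1-3\lambda)^j(1+x_j),\qquad j=1,\dots,q+1 .
\]
This $G$ is nonincreasing and at most $1$, because $(1-3\lambda)(1+\lambda)\le1-2\lambda\le1+x_j-\lambda$.

The value $\Gamma(\bx)=S(1/4)$ is symmetric in $\bx$ and lies in $[13/15,9/10]$. The density on $(1/4,1)$ is the constant $4\Gamma/3$, and the median is $1-3/(8\Gamma)$. Moreover, $G(1)\ge(1-3\lambda)^{q+1}\ge7/16$. Assumption~\ref{ass:class} therefore holds.

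The law of $(X,\delta)$ is affine in $\bx$. Indeed, observed events are uniform on $(t_{j-1},t_j)$ with total mass $(1-3\lambda)^j\lambda$, and uniform on $(1/4,1)$ with total mass $(1-3\lambda)^{q+1}$. The masses of the censored observations are differences of affine functions of $\bx$.

Now permute the coordinates of $\bx$ uniformly at random. This leaves the median unchanged. Under the resulting mixture, the probability of any event concerning the $n$ observations is a symmetric polynomial in $\bx$ of degree at most $n$.

Let $\mathrm{Ch}$ be the Chebyshev polynomial of the first kind of degree $q$. Let $\bx^\pm$ consist of $-\lambda$ times the roots of $\mathrm{Ch}\mp1$, counted with multiplicity; all these roots lie in $[-1,1]$. The two polynomials differ only in their constant term. Hence all symmetric polynomials of degree at most $q-1=n$ agree at $\bx^+$ and $\bx^-$, and the two mixtures give identical laws of the data. However,
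\[
\Gamma(\bx^\pm)=\frac{\mathrm{Ch}(8q-1)\mp1}{\mathrm{Ch}(8q)\mp1},\qquad
\Gamma(\bx^-)-\Gamma(\bx^+)=\frac{2(1-\Gamma(\bx^+))}{\mathrm{Ch}(8q)+1}\ge\frac15(16q)^{-q}.
\]
The two medians thus differ by at least $c(16q)^{-q}$.

Under the null prior, use the mixture for $\bx^+$ independently in every cell. Under the alternative, use the mixture for $\bx^-$ in the cells with $\omega_i=1$ instead. The laws of the whole data set are equal. The entries of $\bm\omega$ sum to zero, and at least $(2/3)^dk/2$ of them equal $1$. By \eqref{eq:dir}, the alternative has $\Delta\ge c(16q)^{-q}$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akritas, M. and Arnold, S. (2000). Asymptotics for analysis of variance when the number of levels is large. \emph{J. Amer. Statist. Assoc.} 95, 212--226.

Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.

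Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.

Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Chiang, H.~D., Galvao, A.~F., Wei, C.-M. and Wu, W.~B. (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

Chiang, H.~D. and Wu, W.~B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

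Chung, E. and Romano, J.~P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.

Ditzhaus, M., Dobler, D. and Pauly, M. (2021). Inferring median survival differences in general factorial designs via permutation tests. \emph{Stat. Methods Med. Res.} 30, 875--891. arXiv:2006.14316.

Ditzhaus, M., Fried, R. and Pauly, M. (2021). QANOVA: quantile-based permutation methods for general factorial designs. \emph{TEST} 30, 960--979.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

Galvao, A.~F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics} 218, 178--215.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 351--386.

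Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lyness, J.~N. and Moler, C.~B. (1967). Numerical differentiation of analytic functions. \emph{SIAM J. Numer. Anal.} 4, 202--210.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.

Stefanski, L.~A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47, 1634--1662.

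Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109, 1117--1132.

\endgroup
\end{document}
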